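# The Size of Strong Clustering Formulations for a Given Graph of Positive Edges

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the clique partitioning problem, in which $n$ objects are to be clustered so as to maximize the total weight of the pairs inside clusters. If the positive pairs lie in a graph $H$ with $m$ edges, then $O(nm)$ constraints, chosen from $H$ alone, are known to suffice. We ask how small a formulation can be for a given connected graph $H$ if it must serve all weights whose positive pairs lie in $H$. The answer is governed by the *total connectivity* $K(H)$, the sum over all vertex pairs of the maximum number of internally disjoint paths between them. First, the smallest exact set of triangle inequalities has $K(H)-m$ members. Second, every linear formulation whose bound is at least as good as the triangle relaxation has $\Omega(K(H)/\log^3 n)$ inequalities, whatever auxiliary variables it uses. Third, every MaxSAT encoding in which unit propagation enforces transitivity along the paths of $H$ has $\Omega(K(H)/\log^6 n)$ hard clauses. Both lower bounds are tight up to the logarithmic factors for every connected $H$. They follow from a new theorem that relates total connectivity to graph minors.

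## 1 Introduction

Many clustering tasks are specified by a set $V$ of $n$ objects and a real weight $c_{uv}$ for each pair. The *clique partitioning problem* (CPP) asks for a partition of $V$ that maximizes the total weight of the pairs sharing a cluster. It includes correlation clustering and modularity maximization. Exact solutions usually come from integer programming or MaxSAT solvers, for which the size of the formulation is a main obstacle.

**Mathematical programming formulations.** The formulation of Grötschel and Wakabayashi (1989) has $3\binom n3$ triangle inequalities. Dinh and Thai (2015), for modularity, and Miyauchi and Sukegawa (2015), for CPP, used the signs of the weights to discard many of them. Miyauchi, Sonobe, and Sukegawa (2018) showed that zero weights can be treated like negative ones. Their $O(nm)$ constraints depend only on the graph $H$ formed by the $m$ positive pairs, and they serve all weights whose positive pairs lie in $H$.

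Koshimura et al. (2022) saved a further constant factor. For modularity, Dinh and Thai also restricted the middle vertex of each inequality to a minimum separator, a rule used in the solver of Aref, Chheda, and Mostajabdaveh (2022). Sukegawa (2026) proved a rule that reads the magnitudes of the weights, and asked for criteria based on global structure. All these results are upper bounds. The exponential lower bounds of Fiorini et al. (2015) concern exact descriptions of hard polytopes and do not apply to these relaxations.

**Constraint satisfaction formulations.** Berg and Järvisalo (2017) gave a MaxSAT encoding with one clause per triangle inequality, to which Miyauchi, Sonobe, and Sukegawa (2018) applied their reduction. Berg and Järvisalo also gave an encoding with $O(n^2\log n)$ clauses that compares binary cluster labels. Auxiliary variables can therefore shrink a formulation greatly if only exactness is required. We ask whether, for any graph $H$, they can do so without weakening the LP bound or unit propagation.

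### 1.1 Our Contribution

Throughout, $H=(V,E)$ is a connected graph with $n\ge3$ vertices and $m$ edges. (CPP splits over the components of its positive graph.) Let $\mathcal W(H)$ be the set of weights with $c_{uv}\le0$ for all $uv\notin E$. Let $\kappa(u,v)$ be the maximum number of internally disjoint $u$–$v$ paths in $H$, and put
$$K(H)=\sum_{\{u,v\}\subseteq V}\kappa(u,v).$$
This is $\binom n2$ times the average connectivity of Beineke, Oellermann, and Pippert (2002). It is computable in polynomial time, and $\binom n2\le K(H)\le(n-1)m$. Our results are as follows:

1. We characterize the sets of triangle inequalities that are exact on $\mathcal W(H)$. The smallest has $K(H)-m$ members (Theorem 1).
2. We prove $K(H)=O(n^2\log^2n+w(H)\log^3n)$, where $w(H)$ is the largest number of two-edge paths in a contraction of $H$ (Theorem 2).
3. The smallest extended formulation that is at least as strong as the triangle relaxation on $\mathcal W(H)$ has between $\Omega(K(H)/\log^3n)$ and $3K(H)$ inequalities (Theorem 3).
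4. The smallest encoding that propagates transitivity along the paths of $H$ has between $\Omega(K(H)/\log^6n)$ and $K(H)-m$ hard clauses (Theorem 4).

In the first result, sufficiency is the separator rule of Dinh and Thai, carried over to CPP. We add the converse.

The second result is the main technical step. A $k$-connected graph has $\Omega(k/\log^2n)$ disjoint connected dominating sets (Censor-Hillel et al. 2017), and contracting half of them creates many two-edge paths. We obtain such a contraction from *average* connectivity, although the graph may have small cuts everywhere.

The last two results show that the separator rule is nearly optimal on each individual graph, even against formulations with auxiliary variables. They concern formulations chosen from $H$ alone. They do not cover rules that also read the magnitudes of the weights or the positions of the zeros.

## 2 Examples

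**Example 1** (Sparse and dense graphs)**.** If $m=O(n)$, the smallest strong formulation has size $\Theta(n^2)$, and if $m=\Omega(n^2)$, it has size $\Theta(n^3)$. Here Lemma 6 loses no logarithms. For the complete graph it shows that at least $\frac49\cdot3\binom n3$ inequalities are needed.

**Example 2** (Well-connected graphs)**.** If $H$ is $\Omega(m/n)$-connected, then $K(H)=\Theta(nm)$. The formulation of Miyauchi, Sonobe, and Sukegawa is then within a factor $O(\log^3n)$ of the smallest strong one.

**Example 3** (Communities)**.** Arrange $\sqrt n$ cliques of size $\sqrt n$ in a row. Joining consecutive cliques by single edges gives $K(H)=\Theta(n^2)$, while joining them by perfect matchings gives $K(H)=\Theta(n^{5/2})$. In both cases $nm=\Theta(n^{5/2})$.

## 3 Triangle Formulations

We first recall the standard formulation. A partition is represented by the vector $x$ with $x_{uv}=1$ if $u$ and $v$ share a cluster, and $x_{uv}=0$ otherwise. These are the 0-1 solutions of
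$$x_{uz}+x_{zv}-x_{uv}\le1\qquad(u,v,z\text{ distinct}).\tag{1}$$
Let $\mathrm{OPT}(c)$ and $\mathrm{LP}(c)$ be the maxima of $c\cdot x$ subject to (1), with entries in $\{0,1\}$ and in $[0,1]$, respectively. For each path $P$ of $H$ with ends $u,v$ and at least two edges, (1) implies the *path inequality*
$$\sigma_P(x):=\sum_{e\in P}(1-x_e)-(1-x_{uv})\ge0.\tag{2}$$
Equivalently, $c^P\cdot x\le|P|-1$, where $c^P\in\mathcal W(H)$ is $1$ on the edges of $P$, $-1$ on $uv$, and $0$ elsewhere.

### 3.1 Characterization

For a set $\mathcal T$ of inequalities (1), let $S_{uv}$ be the set of middle vertices $z$ that $\mathcal T$ uses for the pair $uv$.

**Theorem 1.** *The following are equivalent.*

*(a) Each $S_{uv}$ contains an inner vertex of every $u$–$v$ path of $H$ with at least two edges.*

*(b) The 0-1 program with constraints $\mathcal T$ has value $\mathrm{OPT}(c)$ for all $c\in\mathcal W(H)$.*

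*(c) Its linear relaxation has value $\mathrm{LP}(c)$ for all $c\in\mathcal W(H)$.*

*The smallest such $\mathcal T$ has $K(H)-m$ members.*

*Proof.* Assume (a), and let $x$ have entries in $[0,1]$ and satisfy $\mathcal T$. Splitting a path at a vertex of $S_{uv}$ shows by induction that $x$ satisfies (2). Give each $e\in E$ the length $1-x_e$, and put $x'_{uv}=1-\min\{1,\mathrm{dist}_H(u,v)\}$. Then $x'$ satisfies (1) and is integral if $x$ is. By (2), $x'\le x$, with equality on $E$. Hence $c\cdot x'\ge c\cdot x$, which gives (b) and (c).

If (a) fails for a $u$–$v$ path $P$, set $x=1$ on all pairs within $V(P)$ except $uv$, and $x=0$ elsewhere. This vector satisfies $\mathcal T$, and $c^P\cdot x=|P|>\mathrm{LP}(c^P)\ge\mathrm{OPT}(c^P)$. So (b) and (c) fail.

By Menger's theorem, the smallest admissible $S_{uv}$ has size $\kappa(u,v)$ if $uv\notin E$, and $\kappa(u,v)-1$ otherwise. □

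## 4 Total Connectivity and Contractions

A *wedge* is a path with two edges, not necessarily induced. A *contraction* of $H$ is the simple graph obtained by partitioning $V$ into connected sets and shrinking each to a vertex. Let $w(H)$ be the largest number of wedges in a contraction of $H$.

Logarithms have base 2, $d(v)$ is the degree of $v$, and $N(X)$ is the set of vertices outside $X$ with a neighbor in $X$. In this section we may assume that $n$ is large. We use three known results.

- **Mader (1972).** A graph of average degree at least $4k$ has a $k$-connected subgraph.
- **Reduction Lemma (Chekuri and Korula 2009, extending Hind and Oellermann 1996).** Fix an independent set of terminals in a graph. The *element connectivity* of two terminals is the least number of nonterminals that separate them. For any edge between nonterminals, either its deletion or its contraction preserves the element connectivity of all terminal pairs.
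- **Sampling Theorem (Censor-Hillel et al. 2017, with $p=1/4$).** There are constants $\gamma,b,\delta>0$ such that the following holds. Let $G$ be $k$-connected with $N$ vertices and $k\ge b\log N$. Keep each vertex independently with probability $1/4$. Then the kept vertices induce a graph of connectivity at least $\gamma k$ with probability $1-O(N^{-\delta})$.

### 4.1 Dense Inseparable Sets

A set $A\subseteq V$ is *$k$-inseparable* if $A\setminus Z$ lies in one component of $H-Z$ whenever $|Z|<k$. Such a set may induce no edges at all. We show that dense inseparable sets nevertheless account for the total connectivity.

**Lemma 1.** *For each power of two $k\le n$ there is a family $\mathcal B_k$ of disjoint $k$-inseparable sets, each inducing minimum degree at least $k$, such that*
$$K(H)=O\Big(\sum_v d(v)^2+\sum_k k\sum_{B\in\mathcal B_k}|B|^2\Big).$$

*Proof.* **Nested partitions.** Put $\mathcal A_1=\{V\}$. For $k=2,4,\dots$, obtain $\mathcal A_k$ by splitting each $T\in\mathcal A_{k/2}$ as follows. Choose an inclusion-minimal $X\subseteq V$ with $X\cap T\ne\emptyset$ and $|N(X)|\le2k$; the set $V$ itself satisfies both conditions. Make $A=X\cap T$ a part, put $S_k(u)=N(X)$ for $u\in A$, and repeat with $T\setminus A$.

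The part $A$ is $k$-inseparable. Otherwise two components of some $H-Z$ with $|Z|<k$ meet $A$. One of them, $C$, contains at most $k$ vertices of $N(X)$. Since $N(X\cap C)\subseteq Z\cup(C\cap N(X))$, the set $X\cap C$ contradicts minimality.

Let $D_k(u)=S_2(u)\cup S_4(u)\cup\dots\cup S_k(u)$, so $|D_k(u)|<4k$. Considering the step that first separates $u$ from $v$ gives:

(∗) If $u,v$ lie in different parts of $\mathcal A_k$, and $uv\in E$ or $\kappa(u,v)>2k$, then $v\in D_k(u)$ or $u\in D_k(v)$.

Call $A\in\mathcal A_k$ *large* if $|A|>k$. Each vertex of a large part has degree at least $k$, since otherwise its neighborhood would separate it from another vertex of the part. Put
$$\alpha=\sum_k k\sum_{A\in\mathcal A_k\text{ large}}|A|^2\ \ge\ n^2 .$$
Let $n_k$ be the number of vertices of degree above $2k$. By (∗), at most $4kn_k$ pairs with $\kappa>2k$ are split by $\mathcal A_k$. At most $kn_k$ such pairs lie inside parts that are not large. Since $\kappa\le2+\sum_{k:\,2k<\kappa}2k$,
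$$K(H)\le n^2+\alpha+10\sum_k k^2n_k\le2\alpha+4\sum_v d(v)^2.\tag{3}$$

**Passing to cores.** For a large $A\in\mathcal A_k$, repeatedly delete a vertex of degree below $k$ from $H[A]$, and let $B(A)$ be the set that remains. Let $\mathcal B_k$ consist of the nonempty sets $B(A)$.

Fix $v\in V$. The large parts containing $v$ form a chain $A_1\supseteq A_2\supseteq A_4\supseteq\cdots$. The sets $B_k=B(A_k)$ are also nested, and $B_1=V$. For $u\in V$ let
$$\ell(u)=\max\{k:u\in A_k\},\qquad \beta(u)=\max\{k:u\in B_k\}.$$
Call $u$ *bad* if $\beta(u)<\ell(u)$. A bad vertex $u$ was deleted when $B_{2\beta(u)}$ was formed.

We charge each edge $uy$ with $u$ bad to one of its ends. If both ends are bad, name them so that $\beta(u)\le\beta(y)$, with $u$ deleted first in case of equality.

- If $y$ is bad or $\beta(y)>\beta(u)$, charge $u$. Here $y$ was still present when $u$ was deleted, so $u$ receives fewer than $2\beta(u)$ such charges.
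- Otherwise $j:=\ell(y)=\beta(y)\le\beta(u)<\ell(u)$, so $A_{2j}$ contains $u$ but not $y$. By (∗), either $y\in D_{2\beta(u)}(u)$, and we charge $u$, or $u\in D_{2\beta(y)}(y)$, and we charge $y$.

Each vertex $u$ receives at most $10\beta(u)$ charges in total. As $\ell(u)\le d(u)$, we get $\sum_{u\text{ bad}}\ell(u)\le20\sum_u\beta(u)$. Therefore
$$\sum_k k|A_k|\le2\sum_u\ell(u)\le42\sum_u\beta(u)\le42\sum_k k|B_k|.$$
Summing over $v$ gives $\alpha\le42\sum_k k\sum_{A\text{ large}}|A|\,|B(A)|$. By the Cauchy–Schwarz inequality, $\alpha\le42^2\sum_k k\sum_{B\in\mathcal B_k}|B|^2$. Now apply (3). □

### 4.2 Connecting the Dense Sets

**Lemma 2.** *There is a constant $b'$ with the following property. Let $G$ be $k$-connected with at most $n$ vertices, where $k\ge b'\log n$. Let $F$ contain each vertex independently with probability at least $1/4$. With probability at least $1-n^{-2}$, every two nonadjacent vertices of $G$ are joined by at least $\gamma k$ internally disjoint paths with all inner vertices in $F$.*

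*Proof.* By monotonicity, assume that the probability is $1/4$. Fix nonadjacent $y,y'$ and replace each by a clique of $n^{\lceil5/\delta\rceil}$ twins. The graph stays $k$-connected. For a suitable $b'$, the Sampling Theorem shows that, with probability at least $1-n^{-4}$, the sample has connectivity at least $\gamma k$ and contains a twin of each of $y,y'$. Every path between these twins has a subpath from a twin of $y$ to a twin of $y'$ with no twin inside. This gives the paths for $y,y'$. Take a union bound over all pairs. □

In the next two lemmas, $\varepsilon>0$ is a sufficiently small absolute constant, and $k,\lambda,t$ are integers with
$$\lambda=\lfloor k/\log n\rfloor,\qquad 1\le t\le\varepsilon k/\log^2n.$$
The first adapts the layering and connector method of Censor-Hillel, Ghaffari, and Kuhn (2014).

**Lemma 3.** *Let $\Gamma$ be a $\lambda$-connected graph on at most $n$ vertices that is the union of at most $n$ subgraphs $R$, each $k$-connected. Let $\mathcal N$ be a family of at most $n^2$ vertex sets of size at least $k$. Then $\Gamma$ has $t$ disjoint connected sets, each of which meets every member of $\mathcal N$.*

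*Proof.* Put $L=\lceil8\log n\rceil$ and $q=1/(4L)$. We use colors $1,\dots,t$ and make all random choices independently.

In round 0, each vertex receives a uniformly random color with probability $1/2$, and is otherwise *free*. In each of rounds $1,\dots,L$, a free vertex is *painted* with a uniformly random color with probability $q$, becomes a *helper* for that round with probability $q$, and otherwise stays free. A helper may be colored by a rule given below, and is never free again.

Call the state after a round *good* if both of the following hold:

- Round 0 put every color in every member of $\mathcal N$ and in every neighborhood $N_R(v)$ with $v\in V(R)$.
- The free set satisfies the conclusion of Lemma 2 in $\Gamma$, with $\gamma\lambda$ paths, and in every $R$, with $\gamma k$ paths.

The first condition fails with probability at most $2n^2te^{-k/(2t)}=o(1)$. Each vertex is free at the end independently with probability $\frac12(1-2q)^L\ge\frac14$. Hence the final state is good with probability $1-o(1)$. If a state is good, so are all earlier ones.

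Consider a good state and a component $C$ of color $i$. Let $D$ be the set of the other vertices of color $i$, and suppose $D\neq\emptyset$. A *short connector* is a free vertex adjacent to both $C$ and $D$. A *long connector* is an edge $aa'$ with free ends, where $a$ is adjacent to $C$ but not to $D$, and $a'$ is adjacent to $D$. We select disjoint connectors for $C$ as follows.

- Suppose some $R$ meets both $C$ and $D$. Then at least $\gamma k$ paths from $C$ to $D$ have disjoint free interiors. On each, take the first inner vertex adjacent to $D$. It is a short connector, or it forms a long connector with its predecessor, because every vertex has a neighbor of color $i$. Select $t/q^2\le\gamma k$ of these connectors.
- Otherwise each $R$ meets exactly one of $C,D$, and all its vertices are adjacent to that set. Take at least $\gamma\lambda$ paths from $C$ to $D$ in $\Gamma$ with disjoint free interiors. Every edge lies in some $R$, so each path has an inner vertex lying in subgraphs of both kinds. That vertex is a short connector. Select $t/q\le\gamma\lambda$ of them.

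Do this for all colors and components. In the next round, a selected short connector *fires* if it is painted $i$, which has probability $q/t$. A selected long connector $aa'$ fires if $a$ becomes a helper and $a'$ is painted $i$, which has probability $q^2/t$. It then requests color $i$ from $a$. Each helper grants one request, if it has any. In a state that is not good, nothing is selected.

Some connector of $C$ fires with probability at least $1-1/e$. A vertex plays the role of $a$ in at most one selected connector per color, since it is then adjacent to only one component of that color. Given that $aa'$ fires, $a$ therefore has another request with probability at most $t\cdot q/t=q$. So the probability that some firing connector of $C$ has a competitor is at most $(t/q^2)(q^2/t)q=q$. Thus $C$ merges with another component with probability at least $1-1/e-q\ge1/2$.

No new components arise, because every vertex already has neighbors of all colors. If color $i$ has $h\ge2$ components, it has at most $3h/4$ in expectation after the round. Hence the variable equal to $h-1$ in a good state, and to $0$ otherwise, shrinks in expectation by a factor of at most $3/4$ per round. The probability that the final state is good and some color is disconnected is at most $tn(3/4)^L=o(1)$. So with positive probability the color classes are as required. □

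Call two $2k$-connected subgraphs $R,R'$ of a graph $G$ *linked* if $R-Z$ and $R'-Z$ lie in the same component of $G-Z$ whenever $|Z|<2k$. This is an equivalence relation. The induction below follows the Steiner forest packing of Chekuri and Korula (2009). Their forests may share terminals, whereas our sets must be entirely disjoint.

**Lemma 4.** *Let $G$ have at most $n$ vertices, and let $\mathcal R$ be a family of at most $n$ subgraphs, each $2k$-connected, possibly overlapping or repeated. There are disjoint sets $Y_1,\dots,Y_t\subseteq V(G)$ with the following property. For each $i$ and each class of linked members, a single component of $G[Y_i]$ meets $N_R(v)$ for all $R$ in the class and all $v\in V(R)$.*

*Proof.* We use induction on $|\mathcal R|$. The empty family is trivial.

**Reduction to $G=\bigcup\mathcal R$.** For each $R$, add a terminal $\tau_R$ adjacent to all of $V(R)$. Terminals of linked members have element connectivity at least $2k$. Eliminate the edges between nonterminals one at a time. If the ends of an edge have a common terminal neighbor, delete the edge. This preserves element connectivity, because paths can detour through that terminal. Otherwise delete or contract the edge according to the Reduction Lemma.

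The final nonterminals are disjoint connected sets of $G$, which we call *cells*. No cell contains two vertices of the same $R$. So each $R$ has an isomorphic copy $\bar R$ on the cells. Let $\bar G$ be the union of these copies.

Let $R,R'$ be linked, and let $Z$ be a set of fewer than $2k$ cells. Some path from $\tau_R$ to $\tau_{R'}$ avoids $Z$, and it alternates between terminals and cells. Each copy stays connected when $Z$ is removed, so $\bar R$ and $\bar R'$ are linked in $\bar G$. Cells adjacent in $\bar G$ are adjacent in $G$, so expanding the cells turns a solution for $\bar G$ into one for $G$. We may thus assume $G=\bigcup\mathcal R$.

**Splitting off a piece.** Choose a nonempty $X\subseteq V(G)$ that minimizes $|N(X)|+\lambda\log|X|$, and put $S=N(X)$. Comparison with $V(G)$ gives $|S|\le k$. If $R$ meets $X$, then $R-S$ is $k$-connected and hence lies in $X$. The graph $\Gamma=G[X]$ is the union of these graphs $R-S$, so $|X|>k\ge\lambda$. Moreover, $\Gamma$ is $\lambda$-connected. Indeed, if deleting fewer than $\lambda$ vertices disconnected it, a smallest component would be a better choice than $X$.

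Apply Lemma 3 to $\Gamma$ and the sets $N_R(v)\setminus S$, where $R$ meets $X$ and $v\in V(R)$. We obtain connected sets $Y^0_1,\dots,Y^0_t$. Each vertex of $S$ lies in some $R$ that meets $X$, so it has a neighbor in every $Y^0_i$.

Form $G'$ from $G-X$ by making $S$ a clique. Let $\mathcal R'$ consist of the members disjoint from $X$, so $|\mathcal R'|<|\mathcal R|$. Members of $\mathcal R'$ that are linked in $G$ remain linked in $G'$. Induction gives sets $Y'_i$ in $G'$, and we put $Y_i=Y^0_i\cup Y'_i$.

Each added edge can be replaced by a path through $Y^0_i$, so every component of $G'[Y'_i]$ lies in a component of $G[Y_i]$. This handles the classes inside $\mathcal R'$. Since $|S|<2k$, every other class consists entirely of members that meet $X$, and $Y^0_i$ handles it. □

### 4.3 The Contraction Theorem

**Theorem 2.** *Every connected graph $H$ satisfies $K(H)=O\big(n^2\log^2n+w(H)\log^3n\big)$.*

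*Proof.* We bound the terms in Lemma 1. Counting the wedges of $H$ itself gives $\sum_v d(v)^2\le2w(H)+n^2$.

For a power of two $j\le n$, put $k=j/16$ and $t=\lfloor\varepsilon k/\log^2n\rfloor$. The families $\mathcal B_j$ with $t<3$ have $j=O(\log^2n)$ and together contribute $O(n^2\log^2n)$. There are $O(\log n)$ other values of $j$. It suffices to prove, for each of them,
$$j\sum_{B\in\mathcal B_j}|B|^2=O\big(w(H)\log^2n\big).\tag{4}$$

For $B\in\mathcal B_j$, let $U_B$ be the set of vertices that lie in a $2k$-connected subgraph of $H[B]$. At least $8k|B\setminus U_B|$ edges of $H[B]$ meet $B\setminus U_B$. These edges contain no $2k$-connected subgraph, so by Mader's theorem there are fewer than $4k|B|$ of them. Hence $|U_B|>|B|/2$.

For each $B$ and each $u\in U_B$, choose a $2k$-connected subgraph of $H[B]$ containing $u$. Subgraphs from the same $B$ are linked in $H$, since $B$ is $j$-inseparable. Lemma 4 gives disjoint sets $Y_1,\dots,Y_t$ such that, for every $B$ and $i$, one component of $H[Y_i]$ contains a neighbor of every vertex of $U_B$.

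Select each $Y_i$ independently with probability $1/2$, and contract the components of $H[Y_i]$ for the selected sets. Fix distinct $u,v\in U_B$. For at least $t-2$ indices $i$, the set $Y_i$ contains neither of them. For each such $i$, with probability at least $1/8$, the set $Y_i$ is selected and neither $u$ nor $v$ lies in a selected set. We then have a wedge from $u$ to $v$ through a contracted component of $H[Y_i]$. These wedges are distinct, so
$$w(H)\ge\frac{t-2}{8}\sum_{B\in\mathcal B_j}\binom{|U_B|}{2},$$
which proves (4). □

An additive term of order at least $n^2$ is necessary, because a cycle has $K(H)=n(n-1)$ and $w(H)=n$.

## 5 Extended Formulations

An *extended formulation* consists of a polyhedron $\{y:Ay\le b,\ A'y=b'\}$ and an affine map $\pi$ from it onto a set $Q\subseteq\mathbb R^{\binom V2}$. Its *size* is the number of inequalities. It is *strong for $H$* if
$$\mathrm{OPT}(c)\le\max_{x\in Q}c\cdot x\le\mathrm{LP}(c)\qquad\text{for all }c\in\mathcal W(H).\tag{5}$$
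For a mixed-integer formulation, the definition applies to its linear relaxation. Call a partition *connected* if each cluster induces a connected subgraph of $H$.

**Lemma 5.** *If (5) holds, then $Q$ satisfies $x\ge0$ and (2), and $Q$ contains the vector of every connected partition.*

*Proof.* The inequalities follow by applying (5) to the negative unit vectors and to $c^P$.

Let $x$ be a connected partition, and let $D$ be the cone of nonnegative vectors that vanish on $E$. If $x\notin Q+D$, then some $c$ has $c\cdot x>\sup\{c\cdot x':x'\in Q+D\}$. Finiteness of the supremum forces $c\in\mathcal W(H)$, contradicting (5). So some $x'\in Q$ has $x'\le x$, with equality on $E$. Nonnegativity gives $x'=0$ between clusters, and (2) gives $x'=1$ inside clusters. Thus $x'=x$. □

Both lower bounds use the following random experiment. Fix a contraction $M$ of $H$ with $w(H)$ wedges. For each wedge $\omega$ of $M$, fix a path $P_\omega$ of $H$ that starts with an edge from one end set into the middle set, runs inside the middle set, and ends with an edge into the other end set.

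Let $\chi$ be a uniformly random 2-coloring of $M$, and hence of $V$. Let $x^\chi$ be the partition of $V$ into monochromatic components, which is connected. Then $\sigma_{P_\omega}(x^\chi)$ is positive if both edges of $\omega$ are bichromatic, and zero otherwise.

The *rank* of a graph is the number of edges in a spanning forest. All edges of a subgraph of rank $\rho$ are bichromatic with probability at most $2^{-\rho}$. The next proof uses the rectangle covering argument of Yannakakis (1991).

**Lemma 6.** *A strong formulation for $H$ has size $s\ge\max\{\binom n2,\frac49w(H)\}$.*

*Proof.* Fix a spanning tree of $H$. For each pair $uv$, take the partition whose only nonsingleton cluster is the tree path from $u$ to $v$. Ordered by path length, these vectors form a triangular basis. They and the zero vector lie in $Q$, so $\dim Q=\binom n2$. Since $Q$ contains no line, the linear part of $\pi$ vanishes on $\ker A\cap\ker A'$. Hence $s\ge\dim Q$.

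By Farkas' lemma, on the polyhedron we have
$$\sigma_{P_\omega}(\pi(y))=\mu_{\omega0}+\sum_{r=1}^s\mu_{\omega r}(b_r-A_ry),\qquad\mu\ge0.$$
Fix a preimage $y^\chi$ of each $x^\chi$. A constant coloring shows that $\mu_{\omega0}=0$. Let $F_r$ be the union of the wedges with $\mu_{\omega r}>0$, and let $\rho$ be its rank.

If inequality $r$ is slack at $y^\chi$, then all edges of $F_r$ are bichromatic. This has probability at most $2^{-\rho}$, and it is impossible unless $F_r$ is bipartite. In that case, gluing the components at one vertex gives a bipartite graph on $\rho+1$ vertices. So the number of wedges of $F_r$ is at most
$$\Big\lfloor\frac{(\rho+1)^2}{4}\Big\rfloor\frac{\rho-1}{2}\le\frac9{16}\,2^\rho .$$
For each wedge $\omega$, with probability $1/4$ some inequality with $\mu_{\omega r}>0$ is slack. Summing over wedges gives $w(H)/4\le9s/16$. □

Theorem 2 and Lemma 6 give the lower bound below. Theorem 1, together with the bounds $0\le x\le1$, gives the upper bound.

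**Theorem 3.** *For every connected graph $H$, the minimum size of a strong formulation is $\Omega(K(H)/\log^3n)$ and at most $3K(H)$.*

The set $\mathcal W(H)$ allows negative weights on $E$. For triangle-free graphs, including all bipartite ones, the lower bound does not need them.

**Proposition 1.** *If $H$ is triangle-free, Theorem 3 remains true when (5) is required only for weights whose positive pairs are exactly $E$.*

*Proof.* By continuity, (5) holds whenever $c\ge0$ on $E$ and $c\le0$ elsewhere. Let $D$ be the cone of vectors that are nonpositive on $E$ and nonnegative elsewhere. As in Lemma 5, $Q+D$ contains all partitions and satisfies (2) for paths with nonadjacent ends. Also, the projection of $Q$ to the nonedges is nonnegative and contains the projections of all connected partitions. The dimension argument and Mantel's theorem give $s\ge\binom n2-m=\Omega(n^2)$.

Define $w^-$ like $w(H)$, but count only wedges whose ends are uncontracted and nonadjacent. The covering argument applied to $Q+D$ gives $s+\binom n2\ge\frac49w^-$. Finally, the proof of Theorem 2 works with $w^-$. All wedges of $H$ are counted, and by Mantel's theorem at least a third of the pairs in each $U_B$ are nonadjacent. □

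## 6 MaxSAT Counterpart

Consider a set of hard clauses on the variables $x_{uv}$ and any auxiliary variables. Call it *propagating for $H$* if both of the following hold:

- Every connected partition extends to a satisfying assignment.
- For every path $P$ of $H$ with ends $u,v$, unit propagation from $\{x_e:e\in P\}$ derives $x_{uv}$.

Bessiere et al. (2009) related unit propagation to monotone circuits. The next proof is a variant of Razborov's (1985) approximation method for such circuits.

**Lemma 7.** *A propagating set of $s$ clauses has $s\ge\binom{n-1}{2}$ and $s=\Omega(w(H)/\log^3n)$.*

*Proof.* Fix a satisfying assignment for the one-cluster partition. All literals derived from the literals $x_e$ are true in it. So each clause used in such a derivation has exactly one true literal, its *conclusion*. The negations of its other literals are its *premises*. Every $x_{uv}$ for which $uv$ is not a bridge of $H$ is a conclusion, which gives the first bound.

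For the second, assume $s\le n^3$, and use the experiment of Section 5. Fix a satisfying assignment for each $x^\chi$. Only the conclusions and the literals $x_e$ matter, and there are at most $2n^3$ of them. Put $\rho=\lceil\log(16n^3)\rceil$.

Start with the set $\mathcal G$ of all colorings. While one of these literals is false on a nonempty part of $\mathcal G$ of total probability at most $2^{-\rho}$, remove that part. Each literal causes at most one removal, so the final $\mathcal G$ has probability at least $7/8$.

Let $I(\ell)$ be the set of edges $f$ of $M$ such that the literal $\ell$ is true for every $\chi\in\mathcal G$ in which $f$ is monochromatic. Suppose $I(\ell)\ne E(M)$. Then $\ell$ is false on a part of $\mathcal G$ of probability above $2^{-\rho}$, and there all edges of $I(\ell)$ are bichromatic. So $I(\ell)$ has rank below $\rho$, and hence has at most $\rho^2/2$ edges and maximum degree below $\rho$.

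Let $\omega$ be a wedge with edges $f,f'$, and consider the derivation of $x_{uv}$ along $P_\omega$. The set $I$ of each initial literal contains $f$ or $f'$. The set $I(x_{uv})$ contains neither, since each of the two patterns with exactly one of $f,f'$ bichromatic has probability $1/4$ and so occurs in $\mathcal G$. Charge $\omega$ to the clause that derives the first literal whose set contains neither edge.

The set of each premise of this clause contains $f$ or $f'$. Neither edge lies in all these sets, for it would then lie in the set of the conclusion. Order the premises of each clause. The first premise whose set is not $E(M)$ supplies one edge of $\omega$, with at most $\rho^2/2$ choices. The first premise whose set omits that edge supplies the other, adjacent edge, with at most $2\rho$ choices. Each clause is therefore charged at most $\rho^3$ times, and $w(H)\le\rho^3s$. □

For a smallest $\mathcal T$ in Theorem 1, the clauses $\neg x_{uz}\vee\neg x_{zv}\vee x_{uv}$ with $z\in S_{uv}$ are propagating, by induction on path length. Combining this with Theorem 2 and Lemma 7, we obtain the following.

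**Theorem 4** (MaxSAT counterpart of Theorem 3)**.** *For every connected graph $H$, the minimum number of clauses in a propagating set is $\Omega(K(H)/\log^6n)$ and at most $K(H)-m$.*

## 7 Conclusion

For formulations that serve all weights whose positive pairs lie in a connected graph $H$, total connectivity gives the exact number of triangle inequalities needed. Up to polylogarithmic factors, it also gives the minimum size of strong extended formulations and of propagating encodings. We do not know whether these factors can be removed, or what replaces $K(H)$ when the positions of the zero weights are also known.

## References

Aref, S.; Chheda, H.; and Mostajabdaveh, M. 2022. The Bayan algorithm: Detecting communities in networks through exact and approximate optimization of modularity. arXiv:2209.04562.

Beineke, L. W.; Oellermann, O. R.; and Pippert, R. E. 2002. The average connectivity of a graph. *Discrete Mathematics* 252:31–45.

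Berg, J., and Järvisalo, M. 2017. Cost-optimal constrained correlation clustering via weighted partial maximum satisfiability. *Artificial Intelligence* 244:110–142.

Bessiere, C.; Katsirelos, G.; Narodytska, N.; and Walsh, T. 2009. Circuit complexity and decompositions of global constraints. In *IJCAI '09*.

Censor-Hillel, K.; Ghaffari, M.; Giakkoupis, G.; Haeupler, B.; and Kuhn, F. 2017. Tight bounds on vertex connectivity under sampling. *ACM Transactions on Algorithms* 13(2):19.

Censor-Hillel, K.; Ghaffari, M.; and Kuhn, F. 2014. A new perspective on vertex connectivity. In *SODA '14*. arXiv:1304.4553.

Chekuri, C., and Korula, N. 2009. A graph reduction step preserving element-connectivity and applications. In *ICALP '09*. arXiv:0902.2795.

Dinh, T. N., and Thai, M. T. 2015. Toward optimal community detection: From trees to general weighted networks. *Internet Mathematics* 11(3):181–200.

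Fiorini, S.; Massar, S.; Pokutta, S.; Tiwary, H. R.; and de Wolf, R. 2015. Exponential lower bounds for polytopes in combinatorial optimization. *Journal of the ACM* 62(2):17.

Grötschel, M., and Wakabayashi, Y. 1989. A cutting plane algorithm for a clustering problem. *Mathematical Programming* 45:59–96.

Hind, H. R., and Oellermann, O. 1996. Menger-type results for three or more vertices. *Congressus Numerantium* 113:179–204.

Koshimura, M.; Watanabe, E.; Sakurai, Y.; and Yokoo, M. 2022. Concise integer linear programming formulation for clique partitioning problems. *Constraints* 27:99–115.

Mader, W. 1972. Existenz $n$-fach zusammenhängender Teilgraphen in Graphen genügend großer Kantendichte. *Abhandlungen aus dem Mathematischen Seminar der Universität Hamburg* 37:86–97.

Miyauchi, A.; Sonobe, T.; and Sukegawa, N. 2018. Exact clustering via integer programming and maximum satisfiability. In *AAAI '18*.

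Miyauchi, A., and Sukegawa, N. 2015. Redundant constraints in the standard formulation for the clique partitioning problem. *Optimization Letters* 9(1):199–207.

Razborov, A. A. 1985. Lower bounds on the monotone complexity of some Boolean functions. *Soviet Mathematics Doklady* 31:354–357.

Sukegawa, N. 2026. On the redundancy of transitivity constraints in the clique partitioning problem. arXiv:2605.01481.

Yannakakis, M. 1991. Expressing combinatorial optimization problems by linear programs. *Journal of Computer and System Sciences* 43(3):441–466.
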